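# Sharp Generalization Analysis of Structured Output Prediction from Few Large Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors are often trained on a few large examples. Norm-based generalization bounds give no credit for the size of an example, and the max-margin bounds that do give such credit grow with the number of parameters. For every factor graph of bounded degree, we determine the optimal dimension-free rate in the total number $n$ of labeled nodes, up to logarithmic factors. The rate is an explicit function of the cuts of the graph. It equals $n^{-1/2}$ without interactions, $n^{-1/3}$ on chains and trees, and $n^{-1/4}$ on grids and expanders. No connected graph has worst-case rate $n^{-1/2}$, even if the data at different nodes are independent. The upper bound requires no stability of inference, covers nonlinear models, and extends to weakly dependent data. The matching lower bound holds for the generalization gap, and for the excess error of every learning algorithm over the best ramp risk.

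## 1 Introduction

In structured output prediction (SOP), an output consists of many linked labels, such as the tags of a document or the pixel classes of an image. A factor graph specifies which labels interact, and prediction maximizes a score over all labels jointly. Since one example contains many labels, these models are often trained on very few examples, sometimes on just one.

Theory explains this only in part. Suppose we have $m$ examples with $l$ nodes each, and put $n=ml$. The bounds of Cortes et al. (2016) and Mustafa et al. (2021) control the weights through a norm, but their rate per node is $m^{-1/2}$, which is vacuous for $m=1$. Mustafa et al. gain from long documents by splitting them into weakly dependent sentences. This requires that no factor joins two sentences. London et al. (2016) allow connected graphs, but their max-margin bounds scale as $\sqrt{D/n}$ for $D$ parameters, so they do not cover kernels or overparameterized models.

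One might expect these analyses to combine into a norm-based bound of order $n^{-1/2}$. We show that this is false on every connected graph, and we find the correct rate. The paper makes three contributions.

1. We introduce the *cut complexity* $\Gamma(G)$ of a factor graph and prove a uniform high-probability bound of order $\Gamma(G)/n$. For linear models it is independent of the dimension and logarithmic in the number of labels.

2. We prove a matching lower bound *for every graph of bounded degree*. For chains, we also prove it with identically distributed tokens and no logarithmic loss.

3. We compute the rate for standard models and extend the upper bound to weakly dependent data.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the main results, Section 5 treats dependence, and Section 6 concludes. All proofs are in the supplementary material.

## 2 Related Work

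Margin bounds for Markov networks were given by Taskar et al. (2003) and, for general losses and factor graphs, by Cortes et al. (2016). Mustafa et al. (2021) obtained a logarithmic dependence on the number of labels per factor. They apply the $\ell_\infty$-covering bound of Zhang (2002) to a sample extended by all local labelings, and we use the same device. These results allow arbitrary dependence inside an example. Any gain from the size of an example requires restricting that dependence.

Generalization from one example was studied by London et al. (2013, 2016) and Boll and Schnörr (2023). Their bounds rely on stable inference or, for max-margin models, on the number of weights. Their dependence assumptions differ from ours. Ciliberto et al. (2019) obtain the rate $(ml)^{-1/4}$ for an estimator trained on local parts. Dagan et al. (2019) treat dependent data with additive losses. Maurer and Pontil (2019) extend symmetrization to nonadditive statistics with small second-order differences, a condition that a maximum over labelings need not satisfy. Globerson et al. (2015) show that the graph affects the recovery of labels under a known noise model. We know of no earlier result that determines the learning rate as a function of the factor graph.

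Our lower bound borrows two ideas. The comparison between the noise in a region and the size of its boundary is due to Imry and Ma (1975). Our dyadic version of it follows the approach of Ajtai et al. (1984), and sharper planar estimates appear in Ding and Wirth (2023). To transfer it to arbitrary graphs, we use the routing theorem of Räcke (2002).

## 3 Problem Formulation

Let $G$ be a factor graph with variable nodes $V$ and factors $F$, where $|V|=n\ge2$. Each factor $f$ has a set $\mathcal N(f)$ of at most $\Delta$ variables. Each variable lies in at most $\Delta$ factors, one of which is unary. Let $\bar G$ be the graph on $V$ that joins variables sharing a factor. Connectivity, distance and treewidth refer to $\bar G$.

Node $v$ carries data $z_v=(x_v,y_v)$, with $y_v$ in a finite set $\mathcal Y_v$. A subscript $f$ denotes restriction to $\mathcal N(f)$, and $d=\max_f|\mathcal Y_f|$. Scores and losses decompose as
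$$h(x,u)=\sum_{f\in F}h_f(x_f,u_f),\qquad L(u,y)=\sum_{f\in F}L_f(u_f,y_f),$$
where $0\le L_f\le1$ and $L(y,y)=0$. Put $M=\max L$ and let $\hat y_h(x)\in\arg\max_u h(x,u)$.

The training sample $S=(z_v)_{v\in V}$ is one draw on $G$. If there are $m$ examples, then $G$ is the disjoint union of their graphs. Until Section 5, the $z_v$ are independent but need not be identically distributed. The error of a predictor $\hat y$ on an independent copy $(x',y')$ of $S$ is
$$\operatorname{err}(\hat y)=\tfrac1n\,\mathbb E\,L(\hat y(x'),y').$$

For $\rho>0$ we consider the margin loss of Cortes et al. (2016) and Mustafa et al. (2021), and the ramp loss of Do et al. (2008):
$$L_\rho(x,y,h)=\min\Big\{M,\ \max_u\big[L(u,y)+h(x,u)/\rho\big]-h(x,y)/\rho\Big\},$$
$$L^\circ_\rho(x,y,h)=\max_u\big[L(u,y)+h(x,u)/\rho\big]-\max_u h(x,u)/\rho .$$
They satisfy $L(\hat y_h(x),y)\le L^\circ_\rho\le L_\rho$. Write $R_S(h)=L_\rho(x,y,h)/n$ and $R(h)=\mathbb E R_S(h)$, and define $R_S^\circ$ and $R^\circ$ in the same way. Suprema over hypotheses are assumed measurable.

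A *scale* is a power of two $b$ with $1\le b\le n$. We regard $h$ as the table $(f,x_f,u_f)\mapsto h_f(x_f,u_f)$. We write $\mathcal N_\infty(\epsilon,\mathcal H,\widetilde S)$ for the covering number of a class $\mathcal H$ in the maximum norm on a set $\widetilde S$ of such triples.

**Definition 1 (Profile).** Let $\phi$ be a nondecreasing function from scales to positive integers. A class $\mathcal H$ has *profile* $\phi$ with constants $K,\lambda\ge1$ if $|h_f|\le K\rho$ for all $h$ and $f$, and
$$\log\mathcal N_\infty(K\rho/b,\mathcal H,\widetilde S)\le\lambda\,\phi(b)$$
for every scale $b$ and every $\widetilde S$ with $|\widetilde S|\le2^\Delta d|F|$.

The main case is the linear class $\mathcal H_p$, where $h_f=\langle w,\Psi_f(x_f,u_f)\rangle$, $\|w\|_p\le\Lambda$ and $\|\Psi_f\|_q\le\Psi^*$, with $1/p+1/q=1$ and $2\le q<\infty$. Zhang (2002) bounds its log covering number on $N$ points at radius $\Lambda\Psi^*/b$ by $36(q-1)b^2\log(2\lceil4b+2\rceil N+1)$. In any dimension it therefore has
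$$\phi(b)=b^2,\qquad K=\max\{1,\Lambda\Psi^*/\rho\},\qquad\lambda=O\big(q(\Delta+\log(nd))\big).$$

## 4 Main Results

For $B\subseteq V$, let $\partial B$ be the set of factors with variables both inside and outside $B$.

**Definition 2 (Cut complexity).** For a scale $b$, put $c_b(B)=|\partial B|+|B|/b$ and
$$\gamma(b)=\min_{V=B_0\sqcup B_1\sqcup B_2\sqcup\cdots}\Bigg[c_b(B_0)+\sqrt{\phi(b)\sum_{j\ge1}c_b(B_j)^2}\,\Bigg],$$
where blocks may be empty. The cut complexity is $\Gamma_\phi(G)=\max_b\gamma(b)$. We write $\Gamma(G)$ when $\phi(b)=b^2$.

The quantity $c_b(B)$ bounds the influence of the data in $B$ on a comparison between two nearby models. To make this precise, take potentials $\psi_f(z_f,u_f)$ and a set $F'\subseteq F$. Let $Z_{F'}[\psi]=\max_u\sum_{f\in F'}\psi_f(z_f,u_f)$, and let $F'-B$ consist of the factors of $F'$ with no variable in $B$.

**Lemma 1.** *Suppose $|\psi_f|,|\psi'_f|\le2K$ and $|\psi_f-\psi'_f|\le3K/b$ for all $f$. Put $\Xi_{F'}=Z_{F'}[\psi]-Z_{F'}[\psi']$. Then, for all $F'$ and $B$,*
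$$|\Xi_{F'}-\Xi_{F'-B}|\le4K\Delta\,c_b(B).$$

For a loss that is additive over nodes, only the term $|B|/b$ would appear. The boundary term does not shrink with $b$, and it causes the slower rates.

### 4.1 Complexity-based Generalization Bounds

**Theorem 1.** *Let $\mathcal H$ have profile $\phi$ with constants $K,\lambda$. With probability at least $1-\delta$,*
$$\sup_{h\in\mathcal H}|R(h)-R_S(h)|\le\varepsilon_n:=120K\Delta\sqrt\lambda\,\log_2(n)\,\frac{\Gamma_\phi(G)}n+5K\Delta\sqrt{\frac{\log(1/\delta)}{2n}} .$$
*The same statement holds for $R^\circ$ and $R_S^\circ$.*

The proof is a chaining argument that uses a different partition of the graph at each scale.

**Corollary 1.** *With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies $\operatorname{err}(\hat y_h)\le R_S^\circ(h)+\varepsilon_n$, and every minimizer $\hat h$ of $R_S^\circ$ satisfies*
$$\operatorname{err}(\hat y_{\hat h})\le\inf_{h\in\mathcal H}R^\circ(h)+2\varepsilon_n.$$

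**Remark 1.** The ramp loss is additive over examples, so $R_S^\circ$ is at most the usual empirical margin risk per node. Taking the examples as blocks gives $\Gamma(G)/n\le m^{-1/2}$, the rate of Mustafa et al. (2021). In dimension $D$ one may use $\phi(b)=\min\{b^2,D\}$. Single nodes as blocks then give $O(\Delta\sqrt{D/n})$, the rate of London et al. (2016). Other partitions can improve both rates polynomially.

### 4.2 Matching Lower Bounds

A learning algorithm may be randomized and may return any predictor, whether or not it comes from $\mathcal H$.

**Theorem 2.** *Fix $\Delta$ and let $n$ be sufficiently large. Let $G$ be any factor graph as in Section 3, and assume that $G$ is connected or that $\phi(b)/b^2$ is nonincreasing. Each statement below holds for some label sets with $\log d=O(\log^3n)$, some loss $L$, and some class $\mathcal H$ with profile $\phi$ and $K=\lambda=\rho=1$. The constant $c>0$ depends only on $\Delta$.*

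*(a) For every learning algorithm there is a law with independent nodes such that*
$$\mathbb E\operatorname{err}(\hat y)-\inf_{h\in\mathcal H}R^\circ(h)\ge\frac{c\,\Gamma_\phi(G)}{n\log^9n}.$$

*(b) There is a law with independent nodes such that*
$$\mathbb E\sup_{h\in\mathcal H}\big(R(h)-R_S(h)\big)\ge\frac{c\,\Gamma_\phi(G)}{n\log^9n}.$$

*If $\phi(b)=b^2$, both statements also hold for a linear class $\mathcal H_2$ with $\Lambda=1$ and $\Psi^*\le1$.*

Thus, for bounded $K$ and $\Delta$ and polylogarithmic $\lambda$, the worst-case generalization gap and the minimax excess error on $G$ are both $\Gamma_\phi(G)/n$, up to logarithmic factors.

The proof embeds many square grids in $G$ with little overlap. Each grid carries one unknown sign. The interactions make its labels move together, so a very small weight suffices to fix that sign. A unit ball of weights can then encode more signs than the data reveal.

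**Remark 2.** On a general graph, the labels in the construction contain hidden bits that the loss ignores, and the law varies across nodes. Example 2 needs no hidden bits, and the next theorem uses identical laws. The benchmark in (a) is the ramp risk. We do not claim (a) for the larger benchmark $\inf_h R(h)$, nor do we claim that the dependence on $K$ is optimal.

**Theorem 3.** *Let $G$ consist of $m$ chains of length $l$, with $2m\le l^2$, and put $b=\lceil(2ml)^{1/3}\rceil$. Each statement below holds for some loss and some linear class $\mathcal H_2$ with $\rho=1$, $\Psi^*\le\sqrt2$, $d=O(b^4)$, and $\Lambda$ an absolute constant.*

*(a) For every learning algorithm there is a law with i.i.d. tokens such that $\mathbb E\operatorname{err}(\hat y)-\inf_{\mathcal H_2}R^\circ\ge1/(8b)$.*

*(b) For every algorithm returning a weight vector $\hat w$ of any norm, there is a law with i.i.d. tokens such that $\mathbb ER(h^{\hat w})-\inf_{\mathcal H_2}R\ge1/(8b)$. This also holds without the clipping at $M$.*

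The unclipped loss is convex in $w$. Part (b) therefore rules out an excess risk of order $(ml)^{-1/2}$ for regularized risk minimization and for stochastic gradient descent.

### 4.3 Applications

**Corollary 2.** *Fix $\Delta$ and $r\ge1$, and let $G$ consist of $m$ examples with $l$ nodes each. Up to logarithmic factors, $\Gamma_\phi(G)/n$ takes the following values.*

| Graph of one example | $\phi(b)=b^2$ | $\phi(b)=\lceil b^r\rceil$, $m=1$ |
|---|---|---|
| Unary factors only | $(ml)^{-1/2}$ | $n^{-1/\max\{2,r\}}$ |
| Connected, bounded treewidth | $\min\{m^{-1/2},(ml)^{-1/3}\}$ | $n^{-1/(r+1)}$ |
| Square or higher-dimensional cubic grid, or expander | $\min\{m^{-1/2},(ml)^{-1/4}\}$ | $n^{-1/(r+2)}$ |

*Every connected $G$ satisfies $n^{-1/3}\lesssim\Gamma(G)/n\lesssim n^{-1/4}$.*

**Example 1 (Sequence labeling).** For one document of length $n$, a norm-bounded chain model generalizes at rate $\widetilde O(n^{-1/3})$ in any feature dimension. By Theorem 3, the document is worth only about $n^{2/3}$ independent examples in the worst case.

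**Example 2 (Image segmentation).** An image with $n$ pixels is worth about $\sqrt n$ independent examples. Let $n$ be a power of $16$. Appendix C shows that binary labels, the plain Hamming loss and an Ising score with $K=O(\log^{3/2}n)$ already force excess error $n^{-1/4}/12-n^{-3}$ over the best ramp risk.

**Example 3 (Strips).** A $\tau\times(n/\tau)$ grid with $\tau\le n^{1/4}$ has $\Gamma(G)/n\asymp(\tau/n)^{1/3}$. Hence every exponent between $1/4$ and $1/3$ occurs.

## 5 Learning with Weakly Dependent Nodes

The lower bounds apply to any family of laws that includes the independent ones. For the upper bound, we measure dependence by how well each node can be generated from nearby randomness.

**Definition 3.** The data are *$(a,\beta)$-local* if they can be coupled with variables $\tilde z_v$ such that $\mathbb P(z_v\ne\tilde z_v)\le\beta$ for all $v$. Here $(\zeta_u)_{u\in V}$ is an independent family, and $\tilde z_v$ is a function of the $\zeta_u$ within distance $a$ of $v$. Let $\nu$ be the largest size of a ball of radius $a$.

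**Theorem 4.** *Let the data be $(a,\beta)$-local, and let Definition 1 hold for sets of up to $2^{\Delta\nu}d|F|$ triples. For $\delta>n\beta$, with probability at least $1-\delta$,*
$$\sup_{h\in\mathcal H}|R(h)-R_S(h)|\le120K\Delta^3\nu^2\sqrt\lambda\,\log_2(n)\frac{\Gamma_\phi(G)}n+5K\Delta\nu\sqrt{\frac{\log\frac1{\delta-n\beta}}{2n}}+5K\Delta\beta .$$
*The same statement holds for the ramp loss. For $\mathcal H_p$ one may take $\lambda=O(q(\Delta\nu+\log(nd)))$.*

**Remark 3.** Consider a Markov chain whose transition kernel dominates $\alpha$ times a fixed distribution. At each step it forgets its past with probability $\alpha$, so it is $(a,(1-\alpha)^a)$-local with $\nu\le2a+1$. The same holds for a hidden Markov model driven by such a chain. For fixed $\alpha$, the choice $a=\lceil\alpha^{-1}\log(2n/\delta)\rceil$ preserves the rate $\widetilde O(n^{-1/3})$.

## 6 Conclusion

The cuts of a factor graph determine, up to logarithmic factors, how fast a norm-bounded structured predictor generalizes from few large examples. Joint inference has a statistical cost even when the data are independent. It raises the entropy exponent by one on chains and by two on grids.

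Two questions remain. We do not know the optimal rate on grids when all nodes, or all of several examples, must have the same law. We also do not know when an efficient algorithm can attain the guarantee of Corollary 1, since the ramp loss is nonconvex.

## References

- R. Ahlswede and S. Bezrukov. Edge isoperimetric theorems for integer point arrays. *Applied Mathematics Letters*, 1995.
- M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica*, 1984.
- B. Boll and C. Schnörr. On certified generalization in structured prediction. *NeurIPS*, 2023.
- B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 1991.
- C. Ciliberto, F. Bach and A. Rudi. Localized structured prediction. *NeurIPS*, 2019.
- C. Cortes, V. Kuznetsov, M. Mohri and S. Yang. Structured prediction theory based on factor graph complexity. *NeurIPS*, 2016.
- Y. Dagan, C. Daskalakis, N. Dikkala and S. Jayanti. Learning from weakly dependent data under Dobrushin's condition. *COLT*, 2019.
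- J. Ding and M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Mathematical Journal*, 2023.
- C. Do, Q. Le, C. Teo, O. Chapelle and A. Smola. Tighter bounds for structured estimation. *NeurIPS*, 2008.
- A. Globerson, T. Roughgarden, D. Sontag and C. Yildirim. How hard is inference for structured prediction? *ICML*, 2015.
- Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Physical Review Letters*, 1975.
- B. London, B. Huang, B. Taskar and L. Getoor. Collective stability in structured prediction: Generalization from one example. *ICML*, 2013.
- B. London, B. Huang and L. Getoor. Stability and generalization in structured prediction. *JMLR*, 2016.
- A. Maurer and M. Pontil. Uniform concentration and symmetrization for weak interactions. *COLT*, 2019.
- W. Mustafa, Y. Lei, A. Ledent and M. Kloft. Fine-grained generalization analysis of structured output prediction. *IJCAI*, 2021.
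- H. Räcke. Minimizing congestion in general networks. *FOCS*, 2002.
- P. Raghavan and C. Thompson. Randomized rounding. *Combinatorica*, 1987.
- B. Taskar, C. Guestrin and D. Koller. Max-margin Markov networks. *NeurIPS*, 2003.
- T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

# Supplementary Material

## A Proofs of the Basic Lemmas

**Proof of Lemma 1.** Deleting the factors of $\partial B$ from $F'$ changes each of the two maxima by at most $2K|\partial B|$. After the deletion, each maximum is the sum of a maximum over the labels in $B$ and a maximum over the labels outside $B$. The outer maxima differ by exactly $\Xi_{F'-B}$. The inner maxima involve at most $\Delta|B|$ factors, so they differ by at most $3K\Delta|B|/b$. The total error is at most $4K|\partial B|+3K\Delta|B|/b$. ∎

We will also use the following estimates.

**Lemma A.1.** *If some partition of $V$ has $\sum_Bc_b(B)^2\le\alpha n$, then*
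$$\gamma(b)\le\min\{n/b,\sqrt{\phi(b)\alpha n}\}.\tag{A.1}$$
*If $c_b(B)^2\ge\alpha|B|$ whenever $|B|\le n/2$, then*
$$\gamma(b)\ge\tfrac12\min\{n/b,\sqrt{\phi(b)\alpha n}\}.\tag{A.2}$$
*If every component has at least $b$ nodes, then (A.2) holds with $\alpha=1/b$. Finally, $\Gamma_\phi(G)\ge\sqrt n$.*

**Proof.** For (A.1), use either $B_0=V$ or the given partition with $B_0=\emptyset$. For (A.2), a block with more than $n/2$ nodes contributes at least $n/(2b)$. If there is no such block, the blocks other than $B_0$ cover at least $n/2$ nodes, which gives the second term.

If every component has at least $b$ nodes, then every nonempty $B$ has $c_b(B)\ge1$. Hence $c_b(B)^2\ge c_b(B)\ge|B|/b$. Lastly, $c_1(B)\ge|B|$ gives $\gamma(1)\ge\min_{B_0}\big(|B_0|+\sqrt{n-|B_0|}\big)\ge\sqrt n$. ∎

## B Proofs on Generalization Bounds with High Probability

**Proof of Theorem 1.** Both losses are built from three quantities of the form $Z_h=Z_F[\psi^h]$. Their potentials $\psi_f^h$ are
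$$L_f(u_f,y_f)+h_f(x_f,u_f)/\rho,\qquad h_f(x_f,u_f)/\rho,\qquad h_f(x_f,y_f)/\rho .$$
We show that each of them satisfies
$$\mathbb E\sup_h|Z_h-\mathbb EZ_h|\le30K\Delta\sqrt\lambda\,\Gamma_\phi(G)\log_2n.\tag{B.1}$$

*Symmetrization.* Let $z^+,z^-$ be independent copies of the data, and let $\sigma\in\{\pm\}^V$ be uniform. Put $z^\sigma=(z_v^{\sigma_v})_v$. Since the nodes are independent, $(z^\sigma,z^{-\sigma})$ has the same law as $(z^+,z^-)$. Also, $Z_h(z^\sigma)$ and $Z_h(z^{-\sigma})$ have the same mean over $\sigma$. By Jensen's inequality, the left side of (B.1) is at most
$$\mathbb E\sup_h|Z_h(z^\sigma)-Z_h(z^{-\sigma})|\le2\,\mathbb E\,\mathbb E_\sigma\sup_h|Z_h(z^\sigma)-\mathbb E_\sigma Z_h(z^\sigma)|.$$
Fix $z^+$ and $z^-$. As $\sigma$ varies, the triples $(f,x_f^\sigma,u_f)$ range over a set $\widetilde S$ of size at most $2^\Delta d|F|$.

*Chaining.* Let $I=\lfloor\log_2n\rfloor$ and $\pi_0h=0$. For $1\le i\le I$, take a smallest cover of $\mathcal H$ on $\widetilde S$ at radius $K\rho2^{-i}$, and truncate its entries to $[-K\rho,K\rho]$. Let $\pi_ih$ be an element nearest to $h$. Any table on $\widetilde S$ defines potentials by the formulas above, and
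$$Z_h=Z_0+\sum_{i=1}^I(Z_{\pi_ih}-Z_{\pi_{i-1}h})+(Z_h-Z_{\pi_Ih}).$$
Changing one sign changes $Z_0$ by at most $\Delta$, so $\mathbb E_\sigma|Z_0-\mathbb E_\sigma Z_0|\le\Delta\sqrt n$. The last term is at most $|F|K2^{-I}\le2K\Delta$ in absolute value. It contributes at most $4K\Delta$ after centering.

*One scale.* Let $b=2^i$, and let $B_0,B_1,\dots$ attain $\gamma(b)$. There are $N\le e^{2\lambda\phi(b)}$ increments at level $i$, and each is a function $\Xi_F$ as in Lemma 1. By that lemma, replacing $\Xi_F$ by $\Xi_{F-B_0}$ changes the centered increment by at most $8K\Delta c_b(B_0)$.

Apply the lemma again with $F'=F-B_0$ and $B=B_j$. It shows that $\Xi_{F-B_0}$ is within $4K\Delta c_b(B_j)$ of a function that does not depend on the signs in $B_j$. Changing all those signs therefore changes $\Xi_{F-B_0}$ by at most $a_j=8K\Delta c_b(B_j)$.

The blocks of signs are independent. By the bounded differences inequality, the centered $\Xi_{F-B_0}$ is sub-Gaussian with variance proxy $\frac14\sum_ja_j^2$. Since $\log(2N)\le3\lambda\phi(b)$, the expected largest absolute centered increment is at most
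$$8K\Delta c_b(B_0)+\sqrt{\tfrac12\log(2N)\textstyle\sum_{j\ge1}a_j^2}\le10K\Delta\sqrt\lambda\,\gamma(b).$$
Summing over $i$ and using $\Gamma_\phi(G)\ge\sqrt n$ bounds the left side of (B.1) by $2(10I+5)K\Delta\sqrt\lambda\,\Gamma_\phi(G)$. This proves (B.1).

*The two losses.* The ramp loss and the unclipped margin loss $H$ are each a difference of two quantities $Z_h$. They thus satisfy (B.1) with constant $60$. For the clipped loss, comparison with an independent copy gives
$$|\min(M,H)-\mathbb E\min(M,H)|\le|H-\mathbb EH|+\mathbb E|H-\mathbb EH|,$$
so the constant $120$ suffices. Changing one $z_v$ changes either loss by at most $\Delta(1+2K)+2K\Delta\le5K\Delta$. McDiarmid's inequality for the supremum, followed by division by $n$, completes the proof. ∎

Corollary 1 follows because $\operatorname{err}(\hat y_h)\le R^\circ(h)$.

## C Proofs on Lower Bounds

In this appendix, implied constants depend only on $\Delta$. A family of sets is *laminar* if any two members are nested or disjoint.

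### C.1 Embedding Grids in an Arbitrary Graph

**Lemma C.1 (Räcke, 2002).** *Consider a connected graph with $N\ge2$ vertices and a distinguished vertex $*$. Let $e(T)$ count the edges leaving $T$. There is a laminar family $\mathcal T$ of nonempty vertex sets avoiding $*$ with the following property. Let $C\ge1$, and suppose a collection of vertex pairs has, for each $T\in\mathcal T$, at most $Ce(T)$ pairs with exactly one end in $T$. Then the pairs can be joined by paths that use each edge $O(C\log^3N)$ times.*

Räcke's theorem provides a tree whose leaves are the vertices and whose edge capacities are the sizes of the corresponding cuts. Demands that are feasible in the tree can be routed fractionally in the graph with congestion $O(\log^3N)$. Rooting the tree at $*$ gives $\mathcal T$. Sampling one path per pair and applying a Chernoff bound gives the stated form (Raghavan and Thompson, 1987).

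For a set $U_j\subseteq V$ and $A\subseteq U_j$, let $\operatorname{cut}_j(A)$ count the edges of $\bar G$ between $A$ and $U_j\setminus A$. Write $\xi(A)=\sum_{v\in A}\xi_v$.

**Lemma C.2.** *Under the assumptions of Theorem 2, there are a scale $b$, positive integers $k\le\phi(b)$ and $t$, disjoint sets $W_1,\dots,W_k$ of size $t^2$, and sets $U_j\supseteq W_j$ with the following properties.*

1. *$kt\gtrsim\Gamma_\phi(G)/\log n$.*
2. *Each node lies in at most $Q=O(\log^3n)$ of the sets $U_j$.*
3. *Let the $\xi_v$ be independent signs whose mean is constant on each $W_j$ and at most $1/t$ in absolute value. For a fixed $J=O(\log^{9/2}n)$, with probability at least $1-n^{-3}$,*
$$|\xi(A\cap W_j)|\le J\big(\operatorname{cut}_j(A)+|A|/b\big)\quad\text{for all }j\text{ and all }A\subseteq U_j.\tag{C.1}$$

**Proof.** *Step 1: discarding small components.* Let $V_b$ be the union of the components with at least $b$ nodes. For a union $U$ of components, let $\gamma_U$ denote $\gamma$ for the graph restricted to $U$. Put $\Gamma'=\max_b\gamma_{V_b}(b)$. We claim that
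$$\Gamma_\phi(G)\le(1+4\log_2n)\Gamma'.$$

This is immediate if $G$ is connected. Otherwise, fix scales $a<b$, and suppose $V_a\setminus V_{2a}$ has $N$ components. Put all of them in $B_0$, or use each as its own block. Since $\phi(b)/b^2\le\phi(a)/a^2$,
$$\gamma_{V_a\setminus V_{2a}}(b)\le\frac{2a}b\min\{N,\sqrt{\phi(b)N}\}\le2\min\{N,\sqrt{\phi(a)N}\}\le4\gamma_{V_a}(a).$$
The last step is (A.2) on $V_a$ with $\alpha=1/a$. The claim follows because $\gamma_U(b)$ is subadditive over disjoint unions. From now on, $b$ is a scale attaining $\Gamma'$.

*Step 2: adding a root.* Partition $V_b$ into connected *pieces* with between $b$ and $(\Delta^2+1)b$ nodes. To do so, take a rooted spanning tree of each component and repeatedly remove a lowest subtree with at least $b$ nodes. Attach any final remainder to an adjacent piece.

Add a vertex $*$ to $\bar G[V_b]$ and join it to one node of each piece by a *root edge*. The resulting graph $G^+$ is connected. For $B\subseteq V_b$, let $e(B)$ count the edges of $G^+$ leaving $B$.

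Every piece that meets $B$ contributes its own edge to $e(B)$. This is its root edge if the piece lies in $B$, and an internal edge otherwise. Also, $|\partial B|\le\Delta e(B)$. Hence
$$c_b(B)\lesssim e(B).\tag{C.2}$$
Let $\mathcal T$ be the family given by Lemma C.1 for $G^+$. Order $V_b$ so that every member of $\mathcal T$ is an interval.

*Step 3: choosing the sets $W_j$.* For a power of two $t$, put $\mu_t(B)=e(B)\min\{e(B),t\}$. Let $W^t\subseteq V_b$ be maximal under inclusion subject to
$$|W^t\cap T|\le\mu_t(T)\quad\text{for all }T\in\mathcal T.\tag{C.3}$$
Every node outside $W^t$ lies in some $T$ for which equality holds. The maximal such sets are disjoint. Together with the remaining single nodes, all of which lie in $W^t$, they partition $V_b$. Since a single node has $e(\{v\})\le\Delta^2+1$, this partition satisfies $\sum_B\mu_t(B)\lesssim|W^t|$.

Merge the blocks with $e(B)\ge t$ into $B_0$. By (C.2) and the subadditivity of $c_b$,
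$$\Gamma'\lesssim|W^t|/t+\sqrt{\phi(b)|W^t|}.\tag{C.4}$$
For $t=1$ all blocks are merged, so the square root is absent.

If $|W^1|\le\phi(b)$, take $t=1$ and $k=|W^1|$. Otherwise, take $k=\phi(b)$ and the largest $t$ with $|W^t|\ge kt^2$, and apply (C.4) at $2t$. In both cases $\Gamma'\lesssim kt$, which proves property 1. Keep $kt^2$ elements of $W^t$ and divide them, in order, into consecutive groups $W_1,\dots,W_k$ of size $t^2$.

*Step 4: routing the grids.* Identify each $W_j$ with a $t\times t$ grid by repeated halving, alternately in the two directions. Each dyadic interval $I$ of $W_j$ becomes a rectangle of aspect ratio one or two, with at most $5\sqrt{|I|}$ boundary edges. Any interval of length $N$ is a disjoint union of at most two dyadic intervals of each length. Its boundary therefore has at most $35\sqrt N$ edges.

The *links* of $W_j$ are its grid edges, together with a pair $\{v,*\}$ for the first element $v$ of each dyadic interval of length $t$.

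Suppose $T\in\mathcal T$ contains $N$ of the kept elements. They are consecutive, so $T$ splits at most two grids. By (C.3), the number of links separated by $T$ is at most
$$70\sqrt N+\lceil N/t\rceil\le71e(T).$$
Lemma C.1 routes all links in $G^+$ with at most $Q_0=O(\log^3n)$ paths per edge.

Let $U_j$ consist of the nodes of $V_b$ on the paths for $W_j$, together with every piece whose root edge these paths use. Then $W_j\subseteq U_j$, and property 2 holds with $Q=(\Delta^2+2)Q_0$.

For $A\subseteq U_j$, let $\operatorname{lk}(A)$ count the links of $W_j$ with exactly one end in $A$. The path of each such link contains an edge leaving $A$. That edge is either counted in $\operatorname{cut}_j(A)$ or is the root edge of a piece inside $U_j$ that meets $A$. Such a piece either lies in $A$ or contains an edge counted in $\operatorname{cut}_j(A)$. Consequently,
$$\operatorname{lk}(A)\le Q_0\big(2\operatorname{cut}_j(A)+|A|/b\big).\tag{C.5}$$

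*Step 5: controlling the noise.* Put $\kappa=\sqrt{2\log(2n^4)}$. By Hoeffding's inequality and a union bound over $kt^2\le n$ events, the following holds with probability at least $1-n^{-3}$. For every $j$ and every dyadic $I\subseteq W_j$ with halves $I',I''$,
$$|\xi(W_j)|\le(\kappa+1)t,\qquad|\xi(I')-\xi(I'')|\le\kappa\sqrt{|I|}.$$
Expanding in the Haar basis of $W_j$ gives
$$\xi(A\cap W_j)=\frac{|A\cap W_j|}{t^2}\,\xi(W_j)+\sum_I\frac{|A\cap I'|-|A\cap I''|}{|I|}\big(\xi(I')-\xi(I'')\big).$$

Consider the grid lines in $I$ that run across both halves. A line with no edge separated by $A$ contributes zero to $|A\cap I'|-|A\cap I''|$. Any other line contributes at most $\sqrt{|I|}$ in absolute value. Each grid edge lies inside at most $\log_2n$ dyadic rectangles. If $A$ separates $\operatorname{gr}(A)$ grid edges, it follows that
$$|\xi(A\cap W_j)|\le(\kappa+1)\frac{|A\cap W_j|}t+\kappa\log_2(n)\operatorname{gr}(A).\tag{C.6}$$

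Each dyadic interval of length $t$ that meets $A$ contributes to $\operatorname{lk}(A)$ either an internal grid edge or its link to $*$. Thus $|A\cap W_j|/t\le\operatorname{lk}(A)$, and clearly $\operatorname{gr}(A)\le\operatorname{lk}(A)$. Now (C.5) and (C.6) give (C.1) with $J=2Q_0(\kappa+1)(1+\log_2n)$. ∎

### C.2 Proof of Theorem 2

Take the objects from Lemma C.2 and put $\epsilon=1/(8\Delta^2JQ)$. Then
$$\epsilon kt\gtrsim\Gamma_\phi(G)/\log^9n.\tag{C.7}$$
A label at $v$ consists of a bit $u_{v,0}\in\{\pm1\}$ and one bit $u_{v,j}\in\{\pm1\}$ for each $j$ with $v\in U_j$. Hence $\log d=O(\log^3n)$.

Let $\operatorname{dis}_j(u)$ count the edges of $\bar G[U_j]$ whose ends have different $j$-bits. For $s\in\{\pm1\}^k$, define
$$g_s(u)=J\sum_{j=1}^k\Big(\frac{s_j}{2b}\sum_{v\in U_j}u_{v,j}-\operatorname{dis}_j(u)\Big),\qquad P_\xi(u)=\frac12\sum_{j=1}^k\sum_{v\in W_j}\xi_vu_{v,j}.$$
Let $u^s$ have all $j$-bits equal to $s_j$ and all $0$-bits equal to $1$. With $A_j=\{v\in U_j:u_{v,j}\ne s_j\}$,
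$$g_s(u^s)-g_s(u)=J\sum_j\big(\operatorname{cut}_j(A_j)+|A_j|/b\big),\qquad P_\xi(u^s)-P_\xi(u)=\sum_js_j\,\xi(A_j\cap W_j).$$
So $u^s$ always maximizes $g_s$. On the event (C.1), it also maximizes both $g_s+P_\xi$ and $g_s-P_\xi$, simultaneously for all $s$.

*Part (a).* Use constant inputs, the class $\mathcal H=\{h^s=\epsilon g_s\}$, and the loss
$$L(u,y)=\epsilon\sum_j\sum_{v\in W_j}\mathbb I[u_{v,j}\ne y_{v,j}].$$
Under the law indexed by $s$, the bits $y_{v,j}=\xi_v$ for $v\in W_j$ are independent with mean $s_j\theta$, where $\theta=1/(4t)$. All other bits equal $1$.

Up to a constant, $L(u,y)+h^s(u)$ equals $\epsilon(g_s-P_\xi)(u)$. On the event (C.1), the ramp loss of $h^s$ is therefore $L(u^s,y)$. It never exceeds $n$, so
$$R^\circ(h^s)\le\operatorname{err}(u^s)+n^{-3}.$$

We finish with Assouad's argument. Draw $s$ uniformly. Two laws that differ only in $s_j$ have Kullback–Leibler divergence
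$$t^2\theta\log\frac{1+\theta}{1-\theta}\le\frac16.$$
By Pinsker's inequality, any estimate of $s_j$ is wrong with probability at least $1/3$. This applies to each predicted bit $\hat y_{v,j}$ with $v\in W_j$. Each wrong bit adds $\epsilon\theta/n$ to the test error relative to $u^s$. The excess in (a), averaged over $s$, is thus at least
$$\frac{\epsilon\theta kt^2}{3n}-n^{-3}=\frac{\epsilon kt}{12n}-n^{-3}.$$
Some $s$ attains this value, and (C.7) gives (a) for large $n$.

*Part (b).* Let all true bits equal $1$. Let the inputs $x_v=\xi_v$ on $\bigcup_jW_j$ be independent uniform signs. Take
$$L(u,y)=\tfrac12\sum_v\mathbb I[u_{v,0}\ne y_{v,0}],\qquad h^s(x,u)=\epsilon(g_s+P_\xi)(u)-\tfrac12\sum_v\mathbb I[u_{v,0}=-1].$$
The $0$-bits cancel in $L+h^s$. Since $\epsilon|g_s+P_\xi|\le3n/16$ and $M=n/2$, the clipping is inactive. On the event (C.1), for all $s$,
$$L_\rho(x,y,h^s)=h^s(x,u^s)-h^s(x,y)=\epsilon\sum_{j:s_j=-1}\big(J|U_j|/b-\xi(W_j)\big).$$
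Off that event, the first and last expressions differ by at most $n$. Choose $s_j=-1$ exactly when $\xi(W_j)>0$. Khintchine's inequality $\mathbb E|\xi(W_j)|\ge t/\sqrt2$ gives
$$\mathbb E\sup_s\big(R(h^s)-R_S(h^s)\big)\ge\frac\epsilon n\sum_j\mathbb E\,\xi(W_j)_+-2n^{-3}\ge\frac{\epsilon kt}{3n}-2n^{-3}.$$
Together with (C.7), this gives (b).

*The classes are admissible.* Assign each edge of $\bar G$ to one factor containing it, and each single-node term to the unary factor of that node. In both parts,
$$h_f^s=\eta_{f,0}+\sum_{j=1}^k\frac{s_j}b\,\eta_{f,j},\qquad|\eta_{f,0}|\le\frac9{16},\qquad\sum_{j\ge1}|\eta_{f,j}|\le\frac1{16},$$
where the functions $\eta_{f,j}(x_f,u_f)$ do not depend on $s$. In particular, $|h_f^s|\le1$.

At scales $b'<b$, the single table $(\eta_{f,0})_f$ is a cover at radius $1/b'$. At scales $b'\ge b$, we have $\log|\mathcal H|\le k\le\phi(b')$. So $\mathcal H$ has profile $\phi$ with $K=\lambda=1$.

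If $\phi(b)=b^2$, put $\Psi_f=\sqrt2(\eta_{f,0},\dots,\eta_{f,k})$ and $w=(1,s/b)/\sqrt2$. Both have Euclidean norm at most one, so $\mathcal H\subseteq\mathcal H_2$. Enlarging the class preserves both lower bounds. ∎

**Proof for Example 2.** Let $b=t=n^{1/4}$. Tile the image by $k=t^2$ squares $U_j=W_j$ of side $t$, and omit the $0$-bits. No routing is needed, because (C.6) already gives (C.1) with $J=O(\log^{3/2}n)$. The score $g_s$ is linear in $(J,Js/b)$, which has norm $\sqrt2J$, and its features have norm at most one. The argument for part (a) with $\epsilon=1$ gives excess $kt/(12n)-n^{-3}$. ∎

### C.3 Proof of Theorem 3

Put $k=b^2$ and $J=400$. The assumption $2m\le l^2$ gives $b\le l$. Draw $s\in\{\pm1\}^k$ uniformly. Each token is independently a *marker* with probability $1/b$, and each marker has an independent uniform index $j\in\{1,\dots,k\}$.

A label is a pair $(a_v,\omega_v)$ of a tag and a state, where $\omega_v\in\{0,\pm e_1,\dots,\pm e_k\}\subset\mathbb R^k$. The loss counts wrong tags. Tokens that are not markers have input $0$ and true label $(0,0)$. The markers differ between the two parts.

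- In (a), tags lie in $\{0,\pm1\}$. A marker has input $e_j$ and true label $(s_j,0)$.
- In (b), tags lie in $\{0,-1\}$. A marker has input $s_je_j$ and true label $(0,0)$.

Call a marker position *regular* if $\omega_v=a_vx_v$. Call any other position regular if $a_v=0$ and $\omega_v=\omega_{v-1}$, with $\omega_0=0$. The score is
$$h^{(w_0,w)}(x,u)=\sum_v\big(\langle w,\omega_v\rangle-w_0\,\mathbb I[v\text{ is not regular}]\big).$$
This is a chain model with $\Psi^*\le\sqrt2$ and $d=O(b^4)$. Take $\Lambda=2J^2$.

*The comparator.* Let $h$ have weights $(J^2,Js/b)$. Let $u^*$ be the labeling that has the true tags and is regular everywhere. On one chain, define
$$X=\max_u[L(u,y)+h(x,u)]-h(x,u^*).$$
In (a), $X$ bounds the ramp loss from above. In (b), $u^*=y$, so $X$ is the unclipped margin loss.

Cut the chain before each marker. Then $X$ is a sum over the resulting segments. On a segment of length $\ell$, a regular labeling other than $u^*$ gains at most $1-J\ell/b$, and it exists only if the segment starts with a marker. A labeling with $i\ge1$ irregular positions gains at most
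$$1+i+J\ell/b-iJ^2\le J(\ell/b-J/2)\le4(\ell/b)^3/J.$$
So a marker segment contributes at most $\mathbb I[\ell<b/J]+4(\ell/b)^3/J$. The initial segment contributes at most the second term.

A marker segment has a geometric length with mean $b$, truncated at the end of the chain. The length of the initial segment is dominated by the same geometric law. This law has third moment at most $6b^3$, and it falls below $b/J$ with probability at most $1/J$. The expected number of markers is $l/b$. The expected number with fewer than $b/J$ positions remaining is at most $1/J$. Hence
$$\mathbb EX\le\frac{25}J\Big(\frac lb+1\Big)\le\frac l{8b}.$$
The comparator's risk per token is therefore at most $1/(8b)$ in both parts.

*The learner.* A given index $j$ is absent from the training data with probability at least $1-ml/b^3\ge1/2$. When it is absent, $s_j$ remains uniform given the training data.

In (a), the test inputs do not depend on $s$. The learner thus errs on each test marker with probability at least $1/4$, and its error per token is at least $1/(4b)$.

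In (b), each $j$ satisfies $s_j\hat w_j\le0$ with probability at least $1/4$. Consider the regular labeling that gives tag $-1$ to exactly the markers with such an index. Its score is nonnegative, while the score of $y$ is zero. The margin loss, clipped or not, is therefore at least the number of these markers. Again the risk per token is at least $1/(4b)$.

In both parts the excess averaged over $s$ is at least $1/(8b)$, so some $s$ attains it. ∎

## D Proofs on Applications

**Proof of Corollary 2.** We apply Lemma A.1. With unary factors only, both (A.1) and (A.2) hold with $\alpha=b^{-2}$. Maximizing over $b$ gives the first row.

On any graph, single nodes give (A.1) with $\alpha=(\Delta+1)^2$, and whole examples give it with $\alpha=l/b^2$. These two choices yield the upper bounds in the third row, for every graph.

Next, suppose the nodes can be ordered so that every prefix cuts at most $\chi\ge1$ factors. If $\chi b\le n$, consecutive intervals of length $\chi b$ form at most $2n/(\chi b)$ blocks, each with $c_b\le3\chi$. If $\chi b>n$, the single block $V$ has $c_b(V)^2\le n\chi/b$. So (A.1) holds with $\alpha=18\chi/b$.

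A graph of treewidth $\tau$ has a set of at most $\tau+1$ nodes whose removal leaves components of at most half its size. List this separator first, and then order the components recursively, one after another. A factor cut by a prefix meets a separator on the recursion path to the cut point. Hence $\chi\le\Delta(\tau+1)(1+\log_2n)$, which gives the upper bounds in the second row.

For the lower bounds, connected examples satisfy (A.2) with $\alpha=1/b$ when $b\le l$. Choose $b\asymp\min\{l,n^{1/3}\}$ for $\phi(b)=b^2$, and $b\asymp n^{1/(r+1)}$ for the last column. This proves the second row and the lower bound for every connected graph.

Expanders and the stated grids satisfy $|\partial B|\gtrsim\sqrt{|B|}$ for subsets of one example with $|B|\le l/2$; for grids, see Bollobás and Leader (1991). If $b\le\sqrt l$, larger subsets satisfy $c_b(B)^2\ge|B|^2/b^2\ge|B|/2$. Since $c_b$ is additive over examples, (A.2) holds with $\alpha\asymp1$ for $b\le\sqrt l$. Choosing $b\asymp\min\{\sqrt l,n^{1/4}\}$ or $b\asymp n^{1/(r+2)}$ proves the third row. ∎

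**Proof for Example 3.** Ordering the strip by its short columns gives $\chi=O(\tau)$, which proves the upper bound. For $|B|\le n/2$, the isoperimetric inequality for rectangles gives $|\partial B|\gtrsim\min\{\sqrt{|B|},\tau\}$ (Ahlswede and Bezrukov, 1995). Thus $c_b(B)^2\gtrsim\tau|B|/b$ whenever $b\gtrsim\tau$. Apply (A.2) with $b\asymp(n/\tau)^{1/3}$. ∎

## E Proofs on Weakly Dependent Nodes

**Proof of Theorem 4.** Form $G'$ by enlarging each $\mathcal N(f)$ to the set of nodes within distance $a$ of it. Factor sizes and variable degrees in $G'$ are at most $\Delta\nu$.

An enlarged factor is connected in $\bar G$. If $B$ splits it, then it contains a variable of some factor in $\partial B$. Hence $B$ splits at most $\Delta^2\nu|\partial B|$ enlarged factors, and
$$\Gamma_\phi(G')\le\Delta^2\nu\,\Gamma_\phi(G).$$

Evaluated on $\tilde z$, the potential of $f$ depends only on the labels and on the independent variables $\zeta_u$ in its enlarged factor. Swapping these variables between two copies produces at most $2^{\Delta\nu}d|F|$ triples. The proof of Theorem 1 therefore applies to $\tilde z$, with $\zeta$, $G'$ and $\Delta\nu$ in place of $z$, $G$ and $\Delta$. Use it with failure probability $\delta-n\beta$.

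With probability at least $1-n\beta$ we have $z=\tilde z$, and then the empirical risks agree. Changing one node changes either loss by at most $5K\Delta$. The population risks under $z$ and $\tilde z$ thus differ by at most $5K\Delta\beta$, uniformly in $h$. A union bound completes the proof. ∎
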